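# Algorithms from Natural Lower Bounds for Weak Circuit Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carmosino, Impagliazzo, Kabanets and Kolokolova showed that a natural lower bound gives a learning algorithm, provided that the circuit class contains $\mathsf{AC}^0[p]$ and that the bound holds against circuits polynomially larger than the target. We remove both provisos for average-case natural lower bounds. Our reduction applies to every class closed under projections and loses nothing in circuit size. It gives agnostic learning with membership queries, to error $\mathrm{opt}+\epsilon$, under every product distribution. A converse shows that the exponent of the running time is optimal up to polylogarithmic factors. We also show that worst-case natural properties do not suffice in this generality.

## 1 Introduction

Carmosino, Impagliazzo, Kabanets and Kolokolova [CIKK16, Theorem 5.1] proved that natural properties, in the sense of [RR97], imply learning. Suppose that a class $\Lambda$ contains $\mathsf{AC}^0[p]$, and that a natural property of $\ell$-variate functions is useful against $\Lambda$-circuits of size $u(\ell)$. Then $\Lambda$-circuits of size $s$ on $n$ variables can be learned with queries, under the uniform distribution, in time
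$$\mathsf{poly}\big(n,\ 1/\epsilon,\ 2^{u^{-1}(\mathsf{poly}(n,s,1/\epsilon))}\big).$$

Their proof builds a Nisan–Wigderson generator inside $\Lambda$. It therefore says nothing about classes too weak to compute the generator, and they show that $\mathsf{AC}^0$ is such a class. The polynomial loss in size also wipes out small fixed-polynomial lower bounds. Karchmer [Kar24a] asked whether the implication extends to classes that do not contain $\mathsf{AC}^0[p]$.

We show that for average-case lower bounds, the class need not be able to compute anything. It only has to be closed under *projections*, that is, under replacing variables by literals or constants.

**Theorem 1.1** (Learning without closure assumptions: Informal version). *Let $\Lambda$ be closed under projections. Suppose that a natural property of $\ell$-variate functions certifies correlation at most $\epsilon/(100\,\ell\lceil\log n\rceil)$ with all $\Lambda$-circuits of size $s$. Then $n$-variate $\Lambda$-circuits of the same size $s$ are agnostically learnable with membership queries, to error $\mathrm{opt}+\epsilon$ under any product distribution, in time $2^{\ell\cdot\mathsf{polylog}(\ell n/\epsilon)}$.*

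Here is an application to a class for which no natural lower bound is known once the generator is added to the circuit.

**Theorem 1.2** (Learning $\mathsf{SYM}\circ\mathsf{AC}^0$: Simplified version). *Polynomial-size circuits consisting of an arbitrary symmetric gate fed by $\mathsf{AC}^0$ circuits are agnostically learnable with membership queries, to error $\mathrm{opt}+1/\mathsf{poly}(n)$ under any product distribution, in time $\exp(2^{O(\sqrt{\log n})})=2^{n^{o(1)}}$.*

### 1.1 Learning and compression from average-case lower bounds

Theorem 1.1 has a converse. Together they show that, for every projection-closed class, agnostic learning to inverse-polynomial accuracy is equivalent to having natural correlation bounds, with the same exponent up to polylogarithmic factors (Corollary 5.4). We also obtain compression algorithms (Corollary 5.2) and a speedup theorem: an agnostic learner slightly faster than $2^n$ yields one running in time $2^{n^\gamma}$, for any $\gamma>0$ (Corollary 5.5).

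Our hypothesis on the class is weaker than that of [CIKK16], and our hypothesis on the lower bound is stronger. Some such exchange is unavoidable, since a projection-closed class can have a worst-case natural property and still need $\Omega(2^n)$ queries to learn (Theorem 6.1). Thus neither theorem contains the other. In particular, the Razborov–Smolensky properties do not certify correlation below $1/\ell$, so we do not recover the $\mathsf{AC}^0[p]$ learner.

### 1.2 Our techniques

The proof has three steps.

- **Forecasting.** We turn the natural property into an algorithm that predicts each entry of a truth table from the earlier entries. For *every* table, the predictions keep its correlation with every easy function, up to an additive error proportional to the correlation bound. There is no hybrid loss, so no hardness amplification is needed.

- **Moving away from the input.** To predict $f(x)$, place $x$ at a random position of a cube obtained by projection. Without a design, the other points of this cube may share almost all their coordinates with $x$, so their labels cannot be tabulated in advance. We forecast those labels too, recursively. After $O(\ell\log n)$ levels, every branch reaches a point that depends on few bits of $x$. The recursion tree has size $2^{O(\ell^2\log n)}$, but we arrange that all its points lie in one set of size $2^{\ell\cdot\mathsf{polylog}}$.

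- **Competing with the best concept.** Preserving correlation with a concept does not by itself predict arbitrary labels. We therefore let the forecaster also track the current hypothesis, and use the forecasts as gradients. All rounds take place in the same set of points, so their costs add.

### 1.3 Related work

The closest general results are [CIKK16] and its sequel [CIKK17]. The sequel introduced tolerant natural properties. For classes containing $\mathsf{AC}^0[2]$, it obtains error $O(\mathrm{opt})$ from strongly exponential natural correlation bounds. The extension to other distributions in [BCKRS22] and the learning speedup of [OS17] also go through the Nisan–Wigderson generator.

For weaker classes, Karchmer treats natural proofs based on communication complexity. He obtains learning of randomly drawn targets [Kar24a], and agnostic query learning in time about $2^{n-n/d}$ from $d$-party protocols [Kar24b].

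The idea of using predictions as labels for further predictions, and adding up the losses in correlation with one fixed concept, appears in Gheorghiu's Cartesian grid [Ghe27]. That method learns DNFs and $\mathsf{AC}^0$ by exploiting their simplicity on a single block of variables after a random restriction. A natural property supplies no such structure, and we use it only as a black box.

Kothari and Livni [KL18] relate agnostic learning to refutation on random examples, and Lemma 5.3 is the analogue of their easy direction. Our forecaster draws on prediction by random completion [Cov65, CS11] and on defensive forecasting [VTS05]. The clipped update is online gradient descent [Zin03], as used in agnostic boosting [Fel10]. The lower bounds behind Theorem 1.2 are from [BNS92, HG91, RW93, Vio07].

**The remainder of the paper.** Section 2 fixes definitions. Sections 3 and 4 construct the forecaster and the extrapolation procedure. Section 5 proves the main theorem and its consequences. Section 6 treats worst-case properties, and Section 7 lists open questions.

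## 2 Definitions and tools

Boolean functions take values in $\{\pm1\}$, and $\log$ is to base two. For real functions $a,b$ on a finite set, $\langle a,b\rangle$ is the uniform average of $ab$. We use Hoeffding's inequality in the following form: an average of $N$ independent variables in $[-1,1]$ exceeds its mean by $\lambda$ or more with probability at most $e^{-\lambda^2N/2}$.

### 2.1 Circuits and projections

An *$\ell$-variate projection* of $c:\{0,1\}^n\to\{\pm1\}$ is obtained by replacing each input of $c$ by a constant or a literal in $y_1,\dots,y_\ell$. We write $\mathrm{Proj}_\ell(\mathcal C)$ for the set of all such projections of members of $\mathcal C$.

Let $\Lambda[s]$ be the set of functions with $\Lambda$-circuits of size at most $s$. The class $\Lambda$ is *closed under projections* if every projection of a function in $\Lambda[s]$ is in $\Lambda[s]$.

### 2.2 Learning tasks

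**Definition 2.1** (Agnostic learning). The learner receives samples from an unknown distribution $D$ on $\{0,1\}^n$ and has membership queries to an arbitrary $f:\{0,1\}^n\to\{\pm1\}$. Put $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$ and $\mathrm{opt}=\min_{c\in\mathcal C}\mathrm{err}(c)$. The learner *agnostically learns $\mathcal C$ to excess error $\epsilon$* if, with probability at least $0.99$, it outputs a circuit $h$ with $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$.

The circuit $h$ is unrestricted. The case of uniform $D$ and $f\in\mathcal C$ is the model of [CIKK16].

### 2.3 Natural properties

**Definition 2.2** (Average-case natural property). Let $\mathcal P$ be a set of $\ell$-variate functions, let $L=2^\ell$, and let $\eta\in(0,1)$ satisfy $\eta^2L\ge20$. An *$\eta$-natural property against $\mathcal P$ with time $T\ge L$* is a possibly randomized algorithm $R$ on truth tables $y\in\{\pm1\}^L$ with the following properties.

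- **Constructivity:** $R$ runs in time $T$.
- **Largeness:** $R$ accepts a uniformly random table with probability at least $1/5$.
- **Usefulness:** if $\langle y,c\rangle>\eta$ for some $c\in\mathcal P$, then $R$ accepts $y$ with probability at most $1/100$.

In the usual setting, $R$ is deterministic and $T=2^{O(\ell)}$.

### 2.4 Partitions and addresses

Throughout, $n\ge2$, $P=\lceil\log n\rceil$ and $M=\lceil4\ell\ln(2\ell)\rceil\ge3$. The following objects take the place of a design. They are never computed inside the circuit class.

**Lemma 2.3.** *In time $\mathsf{poly}(n,2^{MP})$ and with probability at least $0.999$, one can find maps $\pi_1,\dots,\pi_{4\ell}:[M]\to[\ell]$ and $a:[n]\to[M]^P$ such that:*

*(a) every $A\subseteq[M]$ with $|A|\ge M/2$ is mapped onto $[\ell]$ by some $\pi_e$;*

*(b) if $A_1,\dots,A_P\subseteq[M]$ each have size at most $M/2$, then fewer than $2MP$ indices $v\in[n]$ satisfy $a(v)\in A_1\times\dots\times A_P$.*

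*Proof.* Choose all maps uniformly at random. A given $\pi_e$ fails to map a given $A$ of size at least $M/2$ onto $[\ell]$ with probability at most $\ell e^{-M/(2\ell)}\le e^{-M/(4\ell)}$. Hence (a) fails with probability at most $2^Me^{-M}<0.4$.

For given $A_1,\dots,A_P$, each $a(v)$ lies in their product with probability at most $2^{-P}\le1/n$. The probability that $t$ of them do is at most $\binom nt n^{-t}\le1/t!$. Hence (b) fails with probability at most $2^{MP}/(2MP)!<0.1$.

Both conditions can be checked exhaustively in the stated time, and ten attempts suffice. ∎

## 3 Black-box forecasters

A *forecaster* is given a vector $g\in[-1,1]^L$, called the *guide*. It reads a table $w\in\{\pm1\}^L$ in lexicographic order. Before reading $w_i$, it outputs a prediction $\hat w_i\in\{\pm1\}$. Thus $\hat w_i$ depends only on $g$, the earlier entries of $w$, and the forecaster's coins.

**Theorem 3.1** (Forecasting from a natural property). *Let $R$ be an $\eta$-natural property against $\mathcal P$ with time $T$. There is a forecaster, running in time polynomial in $T$ and the bit length of $g$, such that for all $g$, all $w$ and all $c\in\mathcal P$,*
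$$\mathbb E\,\langle w-\hat w,\ c-g\rangle\le9\eta .$$

*Proof.* For $r\in\{-1,0,1\}^L$, let $y$ be obtained from $r$ by replacing each zero with an independent uniform sign. Define
$$V(r)=\Pr\big[R\text{ accepts }y\ \text{ and }\ \langle y,g\rangle\ge-\eta\big].$$
Since $e^{-\eta^2L/2}<0.01$, largeness and Hoeffding's inequality give $V(0)\ge0.19$.

The forecaster starts with $r=0$. At position $i$ we still have $r_i=0$, and $V(r)$ is the average of the two values obtained by setting $r_i=\pm1$. So there is a number $\Delta_i$ such that setting $r_i=b$ changes $V$ by $b\Delta_i$. The forecaster acts as follows.

> Estimate $\Delta_i$ by sampling, and let $b_i\in\{\pm1\}$ be the sign of the estimate. Predict $\hat w_i=-b_i$. If the prediction turns out to be wrong, set $r_i=w_i$. Otherwise leave $r_i=0$.

With $O(L^2\log(L/\eta))$ fresh samples per position, all estimates are within $1/(10L)$ of the truth, except with probability $\eta/4$. Assume that they are.

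When a prediction is wrong we have $w_i=b_i$, so $V$ changes by $b_i\Delta_i\ge-1/(10L)$. When it is right, $V$ does not change. The final vector $r=(w-\hat w)/2$ therefore satisfies $V(r)\ge0.09$.

The random completion $y$ of $r$ has mean $r$. If $\langle r,c\rangle>2\eta$, then $\langle y,c\rangle>\eta$ except with probability $0.01$, and usefulness gives $V(r)\le0.02$. If $\langle r,g\rangle<-2\eta$, then Hoeffding's inequality gives $V(r)\le0.01$. Both are impossible, so
$$\langle w-\hat w,c-g\rangle=2\langle r,c\rangle-2\langle r,g\rangle\le8\eta .$$
The left side never exceeds $4$, so failed estimates add at most $\eta$ to its expectation. ∎

## 4 Black-box extrapolation

Fix maps as in Lemma 2.3, and write $a(v)=(a_1(v),\dots,a_P(v))$. Let $\alpha<1$ be a power of two, and let $q$ be the least power of two with $q\ge4\ell PM/\alpha^3$. We work on the set of matrices
$$\Omega=[q]^{P\times M}.$$
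Each variable $v\in[n]$ reads one entry from each row of $u\in\Omega$:
$$u|_v=(u_{1,a_1(v)},\dots,u_{P,a_P(v)})\in[q]^P .$$
A tuple $Z=(Z_1,\dots,Z_n)$ of tables $Z_v:[q]^P\to\{0,1\}$ defines a map
$$\phi_Z:\Omega\to\{0,1\}^n,\qquad \phi_Z(u)_v=Z_v(u|_v).$$
Call $u$ *far from* $u^*$ if, in every row, they agree in fewer than $M/2$ entries.

**Theorem 4.1** (Extrapolation). *Let $R$ be an $\eta$-natural property against $\mathrm{Proj}_\ell(\mathcal C)$ with time $T$. There is a randomized procedure $\mathrm{Ext}$, running in time $\mathsf{poly}(T,|\Omega|)$, that maps each $w:\Omega\to\{\pm1\}$ to a function $\mathrm{Ext}(w):\Omega\to\{\pm1\}$ and has the following properties.*

- ***Correlation:*** *for all $w$, all $Z$ and all $c\in\mathcal C$,*
$$\mathbb E\langle\mathrm{Ext}(w),w\rangle\ge\langle c\circ\phi_Z,w\rangle-\alpha-36\,\ell P\eta .$$
- ***Locality:*** *for each $u^*\in\Omega$, with probability at least $1-\alpha$ over the coins, the map $w\mapsto\mathrm{Ext}(w)$ depends only on the values of $w$ at points far from $u^*$.*

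The rest of this section proves the theorem. For the analysis, fix $Z$ and $c$, and put $C=c\circ\phi_Z$. The procedure itself uses neither.

### 4.1 One step

A *step* is specified by a row $p\in[P]$ and a map $\pi:[M]\to[\ell]$. It takes $W:\Omega\to\{\pm1\}$ and a guide $g:\Omega\to[-1,1]$, and returns $W':\Omega\to\{\pm1\}$.

The step draws a uniform $\nu\in[q]^M$, a uniform position $i\in\{0,1\}^\ell$, and coins for the forecaster, all independently. For $u\in\Omega$ and $j\in\{0,1\}^\ell$, obtain $u^j$ from $u$ by overwriting $u_{p,m}$ with $\nu_m$ for every $m$ such that $j_{\pi(m)}\ne i_{\pi(m)}$. Note that $u^i=u$.

> To compute $W'(u)$, run the forecaster with guide $(g(u^j))_j$ on the entries $(W(u^j))_{j<i}$, and return its prediction for position $i$.

**Lemma 4.2.** *For all fixed $W$ and $g$, we have $\mathbb E\langle W-W',\,C-g\rangle\le9\eta$.*

*Proof.* Let $u$ be uniform in $\Omega$, and consider the cube $Q=(u^j)_{j\in\{0,1\}^\ell}$. For $b\in\{0,1\}$, put $\sigma_m^b=u_{p,m}$ if $b=i_{\pi(m)}$, and $\sigma_m^b=\nu_m$ otherwise. Then
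$$(u^j)_{p,m}=\sigma_m^{\,j_{\pi(m)}},$$
and the other rows of $u^j$ are those of $u$. For every value of $i$, the symbols $\sigma_m^b$ and the other rows are independent and uniform. Hence $Q$ is independent of $i$.

Fix $Q$. Among the entries that variable $v$ reads, only the one in row $p$ varies over $Q$, and it depends on the single bit $j_{\pi(a_p(v))}$. So $\phi_Z(u^j)_v$ is a constant or a literal in $j$. It follows that $j\mapsto C(u^j)$ belongs to $\mathrm{Proj}_\ell(\mathcal C)$.

Given $Q$, the position $i$ is uniform, $u$ is the $i$th point of $Q$, and $W'(u)$ is the forecaster's $i$th prediction on the fixed table $(W(u^j))_j$. By Theorem 3.1,
$$\mathbb E\big[(W(u)-W'(u))(C(u)-g(u))\ \big|\ Q\big]\le9\eta .$$
Now average over $Q$. ∎

### 4.2 The procedure and its correlation

A *sweep* with guide $g$ starts from $w$ and applies $4\ell P$ steps in succession, one for each pair $(p,\pi_e)$. All steps use the guide $g$, and each uses fresh randomness. Let $Y$ be the result. Applying Lemma 4.2 to each step, conditioned on the earlier ones, and summing gives
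$$\mathbb E\langle w-Y,\ C-g\rangle\le36\,\ell P\eta.\tag{1}$$

Put $J=1/\alpha^2$. The procedure $\mathrm{Ext}$ is the following.

1. Set $g_1=0$.
2. For $t=1,\dots,J$, let $Y_t$ be the result of a fresh sweep from $w$ with guide $g_t$. Let $g_{t+1}$ be $g_t+\alpha Y_t$, clipped pointwise to $[-1,1]$.
3. Draw $\tau$ uniformly from $[J]$, and $\theta$ uniformly from the odd multiples of $\alpha/2$ in $(-1,1)$. Output $\mathrm{sign}(g_\tau-\theta)$.

Every function is stored as a table on $\Omega$, and the number of steps is at most $q$. So the running time is $\mathsf{poly}(T,|\Omega|)$.

Clipping does not increase the distance to $C$, so at each point of $\Omega$,
$$(C-g_{t+1})^2\le(C-g_t)^2-2\alpha Y_t\,(C-g_t)+\alpha^2 .$$
Summing over $t$ and using $(C-g_1)^2=1$ gives
$$\frac1J\sum_{t=1}^J Y_t\,(C-g_t)\le\frac{1+\alpha^2J}{2\alpha J}=\alpha .$$
The guide $g_t$ is determined before sweep $t$ begins, so (1) applies to every sweep. Therefore
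$$\mathbb E\langle w,\ C-g_\tau\rangle\le\alpha+36\,\ell P\eta .$$
The values of $g_\tau$ are multiples of $\alpha$, so $\mathbb E_\theta\,\mathrm{sign}(g_\tau-\theta)=g_\tau$. This proves the correlation property.

### 4.3 Locality

Fix $u^*$. Say that a step in row $p$ *collides* if $\nu_m=u^*_{p,m}$ for some $m$. Some step collides with probability at most $4\ell PJM/q\le\alpha$. Fix coins for which no step does.

We show by induction that the whole table $g_t$ depends only on the values of $w$ at points far from $u^*$. This is clear for $g_1$.

In a step $(p,\pi_e)$, the value $W'(u)$ depends only on the guide and on values $W(u^j)$ with $j\ne i$. Each such $u^j$ is obtained from $u$ by overwriting, in row $p$, at least one entire class $\pi_e^{-1}(b)$. Now unroll sweep $t$. The value $Y_t(u)$ depends only on $g_t$ and on values $w(u')$, where $u'$ arises from $u$ by one such overwriting for every pair $(p,\pi_e)$.

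As no step collides, an entry of $u'$ that has ever been overwritten differs from the corresponding entry of $u^*$. Hence the set
$$A_p=\{m:u'_{p,m}=u^*_{p,m}\}$$
misses an entire class of every $\pi_e$, so no $\pi_e$ maps it onto $[\ell]$. By Lemma 2.3(a), $|A_p|<M/2$ for every $p$. Thus $u'$ is far from $u^*$.

So $Y_t$ and $g_{t+1}$ depend only on far values. This completes the induction and the proof of Theorem 4.1. ∎

## 5 Average-case natural properties imply agnostic learning

### 5.1 Agnostic learning

**Theorem 5.1** (Learning from an average-case natural property). *Let $\mathcal C$ be any nonempty set of $n$-variate Boolean functions, and let $0<\epsilon\le1/2$. Suppose that there is an $\eta$-natural property against $\mathrm{Proj}_\ell(\mathcal C)$ with time $T$, where*
$$\eta\le\frac{\epsilon}{100\,\ell\lceil\log n\rceil}.$$
*Then $\mathcal C$ is agnostically learnable to excess error $\epsilon$, under every product distribution and with nonadaptive membership queries, in time*
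$$\mathsf{poly}(T)\cdot2^{O(\ell\log^3(\ell n/\epsilon))}.$$

*Proof.* Let $D=D_1\times\dots\times D_n$. Find the maps of Lemma 2.3, and let $\alpha$ be the largest power of two that is at most $\epsilon/25$.

*The hypothesis.* Fill each table $Z_v$ with independent draws from $D_v$. Since $D$ is a product distribution, $q^P$ samples from $D$ suffice. Draw $u^*\in\Omega$ uniformly, and draw and fix the coins of $\mathrm{Ext}$.

For $x\in\{0,1\}^n$, let $Z^x$ be $Z$ with the entry $Z_v(u^*|_v)$ replaced by $x_v$, for every $v$. Then $\phi_{Z^x}(u^*)=x$. Define
$$w^x=f\circ\phi_{Z^x},\qquad
\tilde w^x(u)=\begin{cases}w^x(u)&\text{if $u$ is far from }u^*,\\ 1&\text{otherwise.}\end{cases}$$
The hypothesis is
$$h(x)=\mathrm{Ext}(\tilde w^x)(u^*).$$

*Efficiency.* Coordinate $v$ of $\phi_{Z^x}(u)$ equals $x_v$ if $u|_v=u^*|_v$, and otherwise does not depend on $x$. If $u$ is far from $u^*$, Lemma 2.3(b) shows that the first case occurs for fewer than $2MP$ indices $v$. So $x\mapsto w^x(u)$ is a function of fewer than $2MP$ known bits of $x$, and we tabulate it with at most $2^{2MP}$ nonadaptive queries.

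The circuit $h$ consists of these tables followed by a circuit for $\mathrm{Ext}$. It is built in time $\mathsf{poly}(n,T,|\Omega|)$. Since $q=\mathsf{poly}(\ell,P,1/\epsilon)$,
$$\log|\Omega|=MP\log q=O(\ell\log^3(\ell n/\epsilon)).$$

*Accuracy.* Let $c\in\mathcal C$ attain $\mathrm{opt}$, and draw $x\sim D$ independently of everything else. For each value of $u^*$, the tuple $Z^x$ has the same distribution as $Z$. So $Z^x$, $u^*$ and the coins of $\mathrm{Ext}$ are mutually independent. Using $x=\phi_{Z^x}(u^*)$ and averaging over $u^*$, we get
$$\mathbb E\big[\mathrm{Ext}(w^x)(u^*)\,f(x)\big]=\mathbb E\langle\mathrm{Ext}(w^x),w^x\rangle,
\qquad
\mathbb E[c(x)f(x)]=\mathbb E\langle c\circ\phi_{Z^x},w^x\rangle .$$
By locality, $h(x)=\mathrm{Ext}(w^x)(u^*)$ except with probability $\alpha$. The correlation property now gives
$$\mathbb E[h(x)f(x)]\ \ge\ \mathbb E[c(x)f(x)]-3\alpha-36\,\ell P\eta\ \ge\ \mathbb E[c(x)f(x)]-\epsilon/2 .$$
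Equivalently, $\mathbb E\,\mathrm{err}(h)\le\mathrm{opt}+\epsilon/4$.

*Confidence.* By Markov's inequality, $\mathrm{err}(h)\le\mathrm{opt}+\epsilon/2$ with probability at least $\epsilon/6$. Build $O(1/\epsilon)$ independent hypotheses, so that one of them meets this bound with probability $0.999$. Using fresh samples, estimate all their errors to within $\epsilon/4$ with probability $0.999$. The hypothesis with the smallest estimate then has error at most $\mathrm{opt}+\epsilon$. ∎

To compare with [CIKK16], let $\Lambda$ be closed under projections. Suppose that for every large $\ell$ it has an $\ell^{-2}$-natural property against size $u(\ell)$, with time $2^{O(\ell)}$. We may take $\ell$ to be the larger of $u^{-1}(s)$ and $100\lceil\log n\rceil/\epsilon$, rounded up. For constant $\epsilon$ and $n\le s$, the running time is:

- quasipolynomial in $s$, if $u(\ell)=2^{\ell^{\Omega(1)}}$;
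- $2^{s^{1/k}\mathsf{polylog}(s)}$, if $u(\ell)=\ell^k$.

In the second case the learner is subexponential for size $n^{k-\gamma}$, for every $\gamma>0$. This is essentially the whole range of the lower bound.

**Corollary 5.2** (Compression). *Under the hypotheses of Theorem 5.1, let $S$ be its time bound. Given the truth table of $f\in\mathcal C$, one can find in randomized time $\mathsf{poly}(2^n,S)$ a circuit of size $O(S)$ that errs on at most an $\epsilon$ fraction of inputs, and an exact circuit of size $O(S+\epsilon n2^n)$.*

*Proof.* Learn $f$ under the uniform distribution. For the exact circuit, XOR the hypothesis with a DNF that lists its errors. ∎

### 5.2 A converse, and a speedup

**Lemma 5.3.** *Let $\eta^22^\ell\ge20$. Suppose that a set $\mathcal P$ of $\ell$-variate functions is agnostically learnable under the uniform distribution, to excess error $\eta/4$, in time at most $\eta^22^\ell/10$. Then there is an $\eta$-natural property against $\mathcal P$ with time $2^{O(\ell)}$.*

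*Proof.* Given a table $y$, run the learner on $y$ to obtain $h$, and accept if $\langle y,h\rangle\le\eta/2$.

If $\langle y,c\rangle>\eta$ for some $c\in\mathcal P$, then $\langle y,h\rangle>\eta/2$ with probability at least $0.99$. This is usefulness.

With $L=2^\ell$, the learner has at most $2^{1+\eta^2L/10}$ possible outputs. A random table has correlation above $\eta/2$ with one of them with probability at most $2^{1+\eta^2L/10}e^{-\eta^2L/8}<4/5$. This is largeness. ∎

**Corollary 5.4** (Equivalence). *Let $\Lambda$ be closed under projections, and let $0\le\gamma<1$. The following are equivalent, where each statement is asserted for every constant $k\ge1$ and all large $s$.*

1. *For some $\ell\le s^\gamma\mathsf{polylog}(s)$, there is an $s^{-k}$-natural property against the $\ell$-variate functions in $\Lambda[s]$, with time $2^{s^\gamma\mathsf{polylog}(s)}$.*
2. *On $n\le s$ variables, $\Lambda[s]$ is agnostically learnable under the uniform distribution, to excess error $s^{-k}$, in time $2^{s^\gamma\mathsf{polylog}(s)}$.*
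3. *Statement 2 holds under every product distribution, with nonadaptive queries.*

*Proof.* For $1\Rightarrow3$, apply Theorem 5.1 with $\epsilon=s^{-k}$ and $\eta=s^{-k-2}$. The implication $3\Rightarrow2$ is immediate.

For $2\Rightarrow1$, let $\eta=s^{-k}$, and let $S$ be the time bound for excess error $s^{-k-1}$. Apply Lemma 5.3 with $\ell=\lceil\log(20S/\eta^2)\rceil$. This is at most $s^\gamma\mathsf{polylog}(s)$, and hence at most $s$ for large $s$. ∎

**Corollary 5.5** (Speedup). *Let $\Lambda$ be closed under projections. Suppose that, for every $k$, the class $\Lambda[n^k]$ is agnostically learnable under the uniform distribution, to excess error $n^{-2}$, in time $2^n/n^5$. Then for all $k$ and all $\gamma\in(0,1)$, it is agnostically learnable under every product distribution, to excess error $n^{-\gamma/3}$, in time $2^{n^\gamma}$ for large $n$.*

*Proof.* Let $\ell=\lceil n^{\gamma/2}\rceil$. The $\ell$-variate projections of $\Lambda[n^k]$ have size polynomial in $\ell$, so Lemma 5.3 gives a $(4/\ell^2)$-natural property against them. Apply Theorem 5.1. ∎

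### 5.3 Application: Circuits with symmetric gates

We use two known results. For a function $y:(\{0,1\}^m)^d\to\{\pm1\}$ with $d\ge2$, define
$$\square(y)=\mathbb E\prod_{\omega\in\{0,1\}^d}y(x_1^{\omega_1},\dots,x_d^{\omega_d}),$$
where the $2d$ strings $x_i^0,x_i^1$ are independent and uniform.

**Theorem 5.6** ([BNS92]; see [VW08]). *We have $\square(y)\ge0$. If $c$ is determined by the transcript of a deterministic $d$-party number-on-the-forehead protocol with $B$ bits of communication, then $|\langle y,c\rangle|\le2^B\,\square(y)^{1/2^d}$.*

**Theorem 5.7** ([Hås86]; this form is from [Bea94]). *Let $F$ be a DNF or CNF of width $r$. Apply a uniformly random restriction that leaves exactly a $\lambda\le1/7$ fraction of the variables free. The restricted function has decision tree depth at least $r$ with probability at most $(7\lambda r)^r$.*

**Lemma 5.8.** *Let $d\ge2$, $m=2^d(B+\lceil\log(2/\eta)\rceil)+\lceil\log 2d\rceil$, and $\ell\ge dm$. Let $\rho$ be a uniformly random restriction of $\ell$ variables that leaves $dm$ of them free, and split the free variables, in order, into $d$ blocks of size $m$. Suppose that for each $c\in\mathcal P$, the function $c|_\rho$ has a $d$-party protocol of cost $B$ with probability at least $1-\eta/2$. Then there is an $\eta$-natural property against $\mathcal P$ with time $2^{O(\ell)}$.*

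*Proof.* Accept $y$ if $\mathbb E_\rho\,\square(y|_\rho)\le2d/2^m$. This can be tested by enumeration in time $2^{O(\ell)}$. The choice of $m$ ensures that $\eta^22^\ell\ge20$.

For a random table, the product defining $\square$ has mean zero unless $x_i^0=x_i^1$ for some $i$. So the tested quantity has mean at most $d/2^m$, and at least half of all tables are accepted.

For an accepted table, Theorem 5.6 and concavity give
$$\langle y,c\rangle=\mathbb E_\rho\langle y|_\rho,c|_\rho\rangle\le\eta/2+2^B(2d/2^m)^{1/2^d}\le\eta .\qquad∎$$

**Corollary 5.9.** *Consider the $n$-variate functions $G(c_1,\dots,c_t)$, where $G$ is arbitrary, each $c_i$ is a circuit whose output gate is symmetric, and the circuits $c_i$ have at most $s$ wires in total, with $s\ge\max(t,2)$. This class is agnostically learnable with membership queries, to excess error $\epsilon\le1/2$ under every product distribution, in time:*

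*(a) $\exp\big(t\,2^d\,\mathsf{polylog}(2^dsn/\epsilon)\big)$, if the symmetric gates are fed by ANDs of fewer than $d$ literals, where $d\ge2$;*

*(b) $\exp\big(t\,2^{O(\sqrt{\log(sn/\epsilon)})}\big)$, if they are fed by $\mathsf{AC}^0$ circuits of any fixed depth $\Delta$.*

*Proof.* Both classes are closed under projections. In both parts we use $B=td\lceil\log(s+1)\rceil$, with $m$ as in Lemma 5.8.

(a) We use the protocol of [HG91]. Each AND misses some block, so we can assign it to a player who sees all its variables. For each symmetric gate, each player announces how many of the inputs assigned to that player are true. This costs $B$ bits and determines the output.

Let $X=2^dsn/\epsilon$, $\eta=X^{-K}$ and $\ell=dm$. Then $\ell=O(Kt\,2^dd^2\log X)$. For a large enough constant $K$ we have $\eta\le\epsilon/(100\ell P)$, so Lemma 5.8 and Theorem 5.1 apply.

(b) Let $X=sn/\epsilon$ and $\eta=X^{-K}$, and set
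$$r=\big\lceil\sqrt{\log(2s/\eta)}\,\big\rceil,\qquad d=r+1,\qquad \lambda=\frac1{7r2^r},\qquad \ell=dm\,\lambda^{-\Delta}.$$
Generate $\rho$ in $\Delta$ stages, each leaving a $\lambda$ fraction of the current variables free.

Suppose that before a stage, all inputs to the next layer of AND and OR gates have decision trees of depth at most $r$. This holds at the start, when those inputs are literals or constants. Each gate of the layer is then a DNF or CNF of width $r$. By Theorem 5.7, after the stage it has a decision tree of depth less than $r$, except with probability $2^{-r^2}\le\eta/(2s)$.

By a union bound over the gates, with probability at least $1-\eta/2$ every input to a symmetric gate becomes a decision tree of depth at most $r$. The number of true inputs to that gate is then the number of satisfied accepting paths, and is at most $s$. Each path is an AND of fewer than $d$ literals, so the protocol from (a) applies with cost $B$.

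Finally, $\ell=t\,2^{O(\Delta r)}$ and $r=O(\sqrt{K\log X})$, so $\ell\le X^{O(\Delta\sqrt K)}$. For a large enough constant $K=K(\Delta)$ we have $\eta\le\epsilon/(100\ell P)$. Apply Lemma 5.8 and Theorem 5.1. ∎

Theorem 1.2 is the case $t=1$ of part (b). Part (a) gives quasipolynomial time for polynomial size and inverse-polynomial $\epsilon$ when $t=\mathsf{polylog}(n)$ and $d=O(\log\log n)$.

## 6 Worst-case natural properties do not suffice

The average-case hypothesis of Theorem 5.1 cannot be replaced by ordinary usefulness, even for $\ell=O(\log n)$ and a target that belongs to the class.

**Theorem 6.1.** *For all large $n$ there are a set $\mathcal C$ of $n$-variate functions and a deterministic polynomial-time property $R$ such that:*

- *for every $\ell\ge2\log n$, the property accepts at least half of all $\ell$-variate functions and rejects every member of $\mathrm{Proj}_\ell(\mathcal C)$;*
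- *learning targets from $\mathcal C$ to error $1/10$ under the uniform distribution requires more than $2^{n-1}$ queries.*

*Proof.* Let $R$ accept a table if it depends on all its variables and has mean less than $1/4$. Almost all tables are accepted.

Call a projection *full* if each of its $\ell$ variables is substituted for some input. Let $\mathcal C$ consist of the functions all of whose full projections on at least $2\log n$ variables have mean at least $1/4$. The property rejects these projections because of their mean. It rejects projections that are not full because they ignore a variable.

Let the values of $f$ be independent, each equal to $-1$ with probability $1/4$. A full projection reads $2^\ell\ge n^2$ distinct values of $f$, so its mean is below $1/4$ with probability at most $e^{-n^2/32}$. There are at most $n(2n+2)^n$ full projections. Hence $f\in\mathcal C$ with probability $1-o(1)$.

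Suppose that a learner sees at most $2^{n-1}$ values of $f$. Conditioned on its view, its hypothesis errs at each unseen point independently, with probability at least $1/4$. Its error is therefore at least $1/8-o(1)$ with probability $1-o(1)$. So it fails on some $f\in\mathcal C$. ∎

## 7 Conclusions

For every class closed under projections, natural correlation bounds and agnostic query learning are equivalent at inverse-polynomial accuracy. Three questions remain.

Can the factor $\ell$ between $\eta$ and $\epsilon$ in Theorem 5.1 be removed? This would bring the Razborov–Smolensky properties within its scope. Can the running time be reduced to $\mathsf{poly}(n,T,2^\ell,1/\epsilon)$? Finally, do worst-case natural properties suffice for classes that are closed under projections and under XORs of a few circuits?
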